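# On Bregman projections onto nonconvex cuts and the summability condition in Mann-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Mann-type method of Ceng, Liou and Yin builds the asymptotic constants $\theta_n$ of a mapping $T$ into a cutting set, and is asserted to converge weakly without the usual condition $\sum\theta_n<\infty$. This set is in general not convex. For the common fixed-point problem, we ask what the projection onto it does and which constants it tolerates. If the feasible set and its duality image are convex, the projection exists, is unique, and is itself a Mann step. For $\theta_n\downarrow0$, the asserted convergence then holds for all admissible data if and only if $\sum\theta_n<\infty$. Otherwise it fails for a linear $T$ and one nonexpansive mapping in Hilbert space. For slowly decaying constants one mapping suffices. If $\theta_n\downarrow0$ and $\sup_n n\theta_n^3=\infty$, then, for any weights bounded away from $0$ and $1$, Schu's modified Mann iteration diverges for some asymptotically nonexpansive self-mapping, with these constants, of a compact convex subset of $\mathbf R^5$.

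**Keywords:** asymptotically nonexpansive mapping; modified Mann iteration; Bregman projection; nonconvex cut; common fixed point

**Mathematics Subject Classification:** 47H09, 47H10, 47J25

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $0\le\theta_n\to0$. We call $T:C\to C$ asymptotically nonexpansive [4] with constants $\{\theta_n\}$ if
$$\|T^nx-T^ny\|^2\le(1+\theta_n)\|x-y\|^2,\quad\forall x,y\in C,\ n\ge1. \tag{1.1}$$
Schu [9] introduced the modified Mann iteration
$$x_{n+1}=(1-a_n)x_n+a_nT^nx_n,\qquad 0<\varepsilon\le a_n\le1-\varepsilon. \tag{1.2}$$
He proved strong convergence when $C$ is bounded, $T$ is completely continuous and $\sum\theta_n<\infty$. Summability is also assumed in the weak convergence theorems of [10, 11] and in the quantitative theory of [8]. Fukhar-ud-din and Takahashi [2] state that it can be omitted for completely continuous mappings on bounded sets. Kim and Xu [7] avoid it on bounded sets by a different, hybrid method with convex cuts.

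Ceng, Liou and Yin [1] proposed a cut with a multiplicative tolerance. They work in a Banach space with duality mapping $J$ and Bregman distance $D$, and allow further mappings $T_1,\dots,T_N$, indexed cyclically. When the operator of their variational inequality is zero, their method reads as follows.

**Algorithm 1.1** ([1, Corollary 3.9]). Given $x_1\in C$, compute
$$\begin{cases}
w_n=J^{-1}(\sigma_nJx_n+(1-\sigma_n)JT_nx_n),\\
v_n=J^{-1}(\alpha_nJw_n+(1-\alpha_n)JT^nw_n),\\
Q_n=\{x\in C: D(x,v_n)\le(1+\theta_n)D(x,w_n)\},\\
x_{n+1}=\operatorname{argmin}_{x\in Q_n}D(x,w_n).
\end{cases}$$

Weak convergence is asserted in [1] whenever $T^nw_n-T^{n+1}w_n\to0$, with no rate imposed on $\theta_n$. The proof treats $Q_n$ as convex. However, if $C=H$, $\theta_n>0$ and $v_n\ne w_n$, then $Q_n$ is the *exterior* of an Apollonius ball. Similar sets occur in [5], where they are replaced by their closed convex hulls.

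This suggests a question: *what does the projection onto $Q_n$ itself do, and exactly which constants does it tolerate?* We prove three things.

1. If $J(C)$ is convex, the projection is well defined and is a Mann step (Lemma 3.1).
2. Among nonincreasing null sequences, the tolerated constants are exactly the summable ones (Theorems 3.2 and 3.3). In particular, Theorem 3.6 and Corollary 3.9 of [1] do not hold as stated.
3. If $\theta_n\downarrow0$ and $\sup_n n\theta_n^3=\infty$, then (1.2) itself can diverge on a compact convex subset of $\mathbf R^5$ (Theorem 3.6).

The third result shows that summability cannot simply be deleted from Schu's theorem, and that the assertion of [2] cannot hold for weights as in (1.2). We know of no earlier counterexample of this kind.

## 2. Preliminaries

Let $E$ be a $p$-uniformly convex and uniformly smooth Banach space, $p\ge2$. Put $f=\|\cdot\|^p/p$, $J=\nabla f$ and
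$$D(x,y)=f(x)-f(y)-\langle Jy,x-y\rangle.$$
Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets, and there is $c_0>0$ with
$$c_0\|x-y\|^p\le D(x,y),\quad\forall x,y\in E; \tag{2.1}$$
see [1, Section 2] for (2.1). In Hilbert spaces we take $p=2$, so that $J=I$ and $D(x,y)=\|x-y\|^2/2$.

A mapping $T:C\to C$ with $\operatorname{Fix}(T)\neq\emptyset$ is Bregman relatively asymptotically nonexpansive with constants $\{\theta_n\}$ if

- $D(z,T^nx)\le(1+\theta_n)D(z,x)$ for all $z\in\operatorname{Fix}(T)$, $x\in C$ and $n\ge1$;
- $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $Tu=u$.

It is Bregman relatively nonexpansive if $\theta_n\equiv0$. The second property holds for bounded linear mappings, for continuous mappings in finite dimensions, and for nonexpansive mappings in $H$. These cases cover all our examples.

**Lemma 2.1** ([12], applied in $E^*$). *For each bounded set $B\subset E$ there is a continuous strictly increasing function $g$ with $g(0)=0$ such that, for $x,y\in B$, $z\in E$ and $s\in[0,1]$,*
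$$D(z,J^{-1}(sJx+(1-s)Jy))\le sD(z,x)+(1-s)D(z,y)-s(1-s)g(\|Jx-Jy\|).$$

**Lemma 2.2** ([1, Lemma 2.5]). *Let $J$ be weakly sequentially continuous and $\emptyset\ne\Omega\subset E$. If $\{D(z,x_n)\}$ converges for each $z\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly.*

**Lemma 2.3.** *A composition $G$ of three firmly nonexpansive mappings on $H$ has the form $\frac14I+\frac34S$ with $S$ nonexpansive.*

*Proof.* This is standard. Adding the three defining inequalities and using the Cauchy–Schwarz inequality gives
$$\|Gx-Gy\|^2\le\|x-y\|^2-\tfrac13\|(I-G)x-(I-G)y\|^2.$$
This says that $I-\frac43(I-G)$ is nonexpansive. □

For a Lipschitz mapping $S$, write
$$\operatorname{lip}S(x)=\limsup_{x'\to x}\frac{\|Sx'-Sx\|}{\|x'-x\|}.$$
This quantity is submultiplicative under composition. On a convex domain its supremum is the Lipschitz constant of $S$.

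## 3. Main results

We consider Algorithm 1.1 under the following conditions.

**(C1)** $C\subset E$ is nonempty, closed and convex, and $J(C)$ is convex.

**(C2)** $T$ is Bregman relatively asymptotically nonexpansive with constants $\{\theta_n\}$, and $T_1,\dots,T_N$ are Bregman relatively nonexpansive. All are uniformly continuous, and their common fixed-point set $\Omega$ is nonempty.

**(C3)** $\sigma_n,\alpha_n\in(0,1)$, $\liminf\sigma_n(1-\sigma_n)>0$ and $\liminf\alpha_n(1-\alpha_n)>0$.

Convexity of $J(C)$ ensures that $w_n\in C$, so that $T^nw_n$ is defined. It is automatic if $C=E$ or $E=H$.

**Lemma 3.1.** *Assume (C1). Let $w,v\in C$, $\theta\ge0$ and $Q=\{x\in C:D(x,v)\le(1+\theta)D(x,w)\}$. Then $D(\cdot,w)$ has a unique minimizer $u$ on $Q$. For some $t\in(0,1)$ we have $u=J^{-1}((1-t)Jw+tJv)$ and*
$$D(x,u)\le(1+t\theta)\,[D(x,w)-D(u,w)],\quad\forall x\in Q. \tag{3.1}$$
*In a Hilbert space one can take $t=1/(1+\sqrt{1+\theta})$.*

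*Proof.* We may assume $v\ne w$. Put $u_t=J^{-1}((1-t)Jw+tJv)\in C$. The continuous function
$$t\mapsto D(u_t,v)-(1+\theta)D(u_t,w)$$
is positive at $0$ and negative at $1$. Let $t$ be a zero and put $u=u_t\in Q$.

The function $(1-t)D(\cdot,w)+tD(\cdot,v)-D(\cdot,u)$ is constant, and its value at $u$ is $(1+t\theta)D(u,w)$. For $x\in Q$ we have
$$(1-t)D(x,w)+tD(x,v)\le(1+t\theta)D(x,w).$$
This proves (3.1), and (3.1) shows that $u$ is the unique minimizer. In a Hilbert space the equation for $t$ is $(1-t)^2=(1+\theta)t^2$. □

Thus, in a Hilbert space, the last three lines of Algorithm 1.1 amount to
$$x_{n+1}=(1-a_n)w_n+a_nT^nw_n,\qquad a_n=\frac{1-\alpha_n}{1+\sqrt{1+\theta_n}}. \tag{3.2}$$
By (C3), $a_n\in[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$.

**Theorem 3.2.** *Assume (C1)–(C3), that $J$ is weakly sequentially continuous, and that $\sum\theta_n<\infty$. If $T^nw_n-T^{n+1}w_n\to0$, then the sequence $\{x_n\}$ of Algorithm 1.1 converges weakly to a point of $\Omega$.*

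*Proof.* We follow [1], using (3.1) in place of the projection inequality for convex sets. Let $z\in\Omega$. Lemma 2.1 gives $D(z,w_n)\le D(z,x_n)$ and $z\in Q_n$. Hence
$$D(z,x_{n+1})\le(1+\theta_n)[D(z,w_n)-D(x_{n+1},w_n)]\le(1+\theta_n)D(z,x_n).$$
So $D(z,x_n)$ and $D(z,w_n)$ have a common finite limit, all the sequences involved are bounded, and $D(x_{n+1},w_n)\to0$. Since $x_{n+1}\in Q_n$, also $D(x_{n+1},v_n)\to0$. By (2.1), $x_{n+1}-w_n\to0$ and $v_n-w_n\to0$. Therefore $D(z,v_n)$ has the same limit.

Applying Lemma 2.1 to $w_n$ and to $v_n$ now gives $x_n-T_nx_n\to0$ and $w_n-T^nw_n\to0$. Consequently $w_n-x_n\to0$ and $x_{n+1}-x_n\to0$. Each $T_i$ occurs among any $N$ consecutive steps, so uniform continuity yields $x_n-T_ix_n\to0$. Moreover,
$$\|w_n-Tw_n\|\le\|w_n-T^nw_n\|+\|T^nw_n-T^{n+1}w_n\|+\|T(T^nw_n)-Tw_n\|\to0.$$
All weak cluster points thus lie in $\Omega$, and Lemma 2.2 applies. □

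Next we prove the converse. The idea of moving a vector slowly through successive coordinate planes comes from the examples of Genel and Lindenstrauss [3] and Hundal [6]. Here the vector is also amplified on the way.

**Theorem 3.3.** *Let $\theta_n\downarrow0$ and $\sum\theta_n=\infty$. Let $N=1$, $\sigma_n\equiv\frac14$, and let $\{\alpha_n\}$ satisfy (C3). On $C=H=\ell_2\oplus\ell_2$ there are a linear mapping $T$ satisfying (1.1), a nonexpansive mapping $T_1$ with $\Omega=\{0\}$, and a point $x_1$ for which Algorithm 1.1 gives*
$$T^nw_n-T^{n+1}w_n\to0\quad\text{and}\quad\|x_n\|\to\infty.$$

*Proof.* Take $\varepsilon$ as after (3.2) and an integer $B\ge24/\varepsilon$. Let $\eta$ be a sufficiently small absolute constant with $1/\eta$ an integer. The constants in $O(\cdot)$ below are absolute and independent of $\eta$. Put $h_l=\eta^{l+2}$ for $l\ge0$. For $l\ge1$ put
$$M_l=B/h_l,\qquad \kappa_l=\min\{\theta_{M_l},\eta h_l\}^{1/2},\qquad \lambda_l=(1+\kappa_l^2)^{-1/(2M_l)},$$
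$$\phi_l=\varepsilon\kappa_l/4,\qquad \mu_l=9h_{l-1}^2=9\eta^lh_l.$$
Cauchy condensation gives $\sum_l\theta_{M_l}/h_l=\infty$, and hence
$$\sum_l\kappa_l^2/h_l=\infty. \tag{3.3}$$

Coordinates are written as superscripts. Define
$$T(y,\zeta)=\big((\lambda_l(y^l+\kappa_l\zeta^l))_{l\ge1},\,0\big).$$
Then $\operatorname{Fix}(T)=\{0\}$ and $\|T^j\|^2=\sup_l(1+\kappa_l^2)^{1-j/M_l}$. This is at most $1+\theta_j$, since $\kappa_l^2\le\theta_j$ for $j\le M_l$. Also $\|T^n-T^{n+1}\|\le\sqrt2/n$.

With $y^0:=0$, define $A$ on $\ell_2$ by
$$(Ay)^l=\mu_ly^l-h_{l-1}y^{l-1}+h_ly^{l+1}.$$
Since
$$\|Ay\|^2\le3\sum_l(\mu_l^2+h_l^2+h_{l-1}^2)(y^l)^2\le\sum_l\mu_l(y^l)^2=\langle Ay,y\rangle,$$
the mapping $(y,\zeta)\mapsto(y-Ay,0)$ is firmly nonexpansive. Follow it by the metric projection onto $\{(y,0):y\ge0\}$, and then by the orthogonal projection onto $\{(y,\zeta):\zeta^l=\phi_ly^l\ \forall l\}$. By Lemma 2.3 the composition equals $\frac14I+\frac34T_1$, where $T_1$ is nonexpansive and $T_10=0$.

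Start from $x_1=(e_1,0)$. Write $x_n=(y_n,\zeta_n)$ and $u_n=(y_n-Ay_n)^+$. By (3.2),
$$y_{n+1}^l=d_{n,l}\,u_n^l,\qquad d_{n,l}=\frac{1-a_n+a_n\lambda_l^n(1+\kappa_l\phi_l)}{1+\phi_l^2}.$$
In particular $y_n\ge0$. For $n\le3/h_l$ we have $\lambda_l^n\ge1-3\kappa_l^2/(2B)$, so $\lambda_l^n(1+\kappa_l\phi_l)\ge1+\varepsilon\kappa_l^2/8$. Therefore
$$1+\varepsilon^2\kappa_l^2/32\le d_{n,l}\le1+\kappa_l^2\qquad(n\le3/h_l). \tag{3.4}$$

Call $n$ an *$i$-step* if $n\le3/h_i$ and $y_n^l=0$ for all $l<i$. Let $O_i$ rotate $e_i$ toward $e_{i+1}$ through the angle $h_i$, fixing the other basis vectors.

**Claim 1.** At an $i$-step, $y_{n+1}^l=0$ for $l<i$, and
$$\|(y_{n+1}^l-y_n^l)_{l>k}\|\le2h_k\|y_n\|\qquad(k\ge i), \tag{3.5}$$
$$\|y_{n+1}\|\,\|y_n\|\ge(1-\mu_i)\|y_n\|^2+\tfrac{\varepsilon^2}{32}\kappa_i^2u_n^iy_n^i, \tag{3.6}$$
$$y_{n+1}=(O_iy_n)^++O(\eta h_i\|y_n\|). \tag{3.7}$$
If $y^i_{n+1}>0$, the positive part in (3.7) may be omitted.

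Indeed, the coordinates of $y_n-Ay_n$ below $i$ are nonpositive. For $l\ge i$, (3.4) gives $|y_{n+1}^l-y_n^l|\le|(Ay_n)^l|+\kappa_l^2u_n^l$, whence (3.5). Inequality (3.6) follows by estimating $\langle y_{n+1},y_n\rangle$ with (3.4) and
$$\langle u_n,y_n\rangle\ge\langle y_n-Ay_n,y_n\rangle\ge(1-\mu_i)\|y_n\|^2.$$
On the coordinates $l\ge i$, the vector $y_n-Ay_n$ differs from $O_iy_n$ by $O(\eta h_i\|y_n\|)$. With (3.4) this proves (3.7). Only the $i$th coordinate of $O_iy_n$ can be negative. If $y_{n+1}^i>0$, its negative part is $O(\eta h_i\|y_n\|)$, which gives the last assertion.

**Claim 2.** There are $1=n_1<n_2<\cdots$ such that $n_i\le3\eta/h_i$, $1/h_i\le n_{i+1}-n_i\le2/h_i$, and every $n\in[n_i,n_{i+1})$ is an $i$-step. Moreover, $Y_i=\|y_{n_i}\|$ satisfies
$$Y_{i+1}\ge(1-18\eta^i)\Big(1+\frac{\varepsilon^2\kappa_i^2}{128h_i}\Big)Y_i,\qquad \|y_n\|\le2Y_i\quad(n_i\le n\le n_{i+1}). \tag{3.8}$$

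Suppose that $n_1,\dots,n_i$ have been found and that $y_{n_i}$ vanishes below $i$. Since
$$\prod_k(1-\mu_k)^{2/h_k}\ge1-18\sum_k\eta^k\ge\tfrac12,$$
(3.6) gives $\|y_n\|\le2Y_i$ for $n\le n_i$. By (3.5), the part of $y_{n_i}$ beyond coordinate $i$ has norm at most $4n_ih_iY_i\le12\eta Y_i$. Thus $y_{n_i}=Y_i(e_i+O(\eta))$.

All $n\in[n_i,n_i+2/h_i]$ are $i$-steps, and (3.7) gives $\|y_n\|\le2Y_i$ on this interval. As long as the $i$th coordinate stays positive, summing the errors in (3.7) gives
$$y_{n_i+k}=Y_i\big(\cos(kh_i)e_i+\sin(kh_i)e_{i+1}+O(\eta)\big),\qquad k\le2/h_i.$$
Since $\cos2<0$, this coordinate first vanishes at a time $n_{i+1}\le n_i+2/h_i\le3\eta/h_{i+1}$. Since $\cos1>\frac12$, this takes at least $1/h_i$ steps, and $y_n^i,u_n^i\ge\|y_n\|/2$ during the first $1/h_i$ of them. Now (3.6) and Bernoulli's inequality give (3.8).

By (3.3) and (3.8), $Y_i\to\infty$. By (3.6), $\|y_n\|\ge Y_i/2$ for $n\ge n_i$, so $\|x_n\|\to\infty$. For $i\ge2$ and $n_i\le n<n_{i+1}$ we have $\|w_n\|\le\|y_n\|\le2^i$ and $n\ge\eta^{-i}$. Hence $\|T^nw_n-T^{n+1}w_n\|\le\sqrt2(2\eta)^i\to0$. □

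**Corollary 3.4.** *Let $\theta_n\downarrow0$. The conclusion of Theorem 3.2 holds for all data satisfying its other hypotheses if and only if $\sum\theta_n<\infty$.*

We now turn to a single mapping in finite dimensions. The construction uses a nonexpansive flow that turns about an axis, shrinks toward it, and drifts along it. A true orbit approaches the axis before it has drifted far. We place the flow on a slightly corrugated graph. Mann averages leave this graph, and the mapping pushes them away from the axis, so that for them the drift continues.

Fix $\varepsilon\in(0,\frac12]$ and an integer $L$ with $\varepsilon L^2\ge32$. Let $\Delta$ be the closed unit disc of the complex plane, and put
$$P=[-1,1]\times\Delta,\qquad C=P\times\Delta\subset\mathbf R^5.$$
Points of $C$ are written $(s,y,\zeta)$, and $\rho=|y|$.

A *layer* consists of a sign $c=\pm1$, numbers $0<r\le\frac1{20}$ and $\Lambda>0$, and a positive multiple $m$ of $L$. Associate with it
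$$R=re^{-m},\quad\kappa=\sqrt{\Lambda/m},\quad\delta=\frac\kappa m,\quad\vartheta=\frac{\kappa^2}{r^2},\quad\omega=\frac2{r^2m^4},\quad M=\lceil4\vartheta m^4\rceil.$$
Put
$$q=\sqrt{(s-c)^2+\rho^2/r^2},\qquad\beta=(1-3/q)^+,\qquad\chi(\rho)=\min\{1,m^{-1}\log^+(\rho/R)\},$$
and define the Lipschitz vector field
$$W(s,y)=m^{-4}\Big[\beta\cdot\Big(s-c,\frac y{r^2}\Big)+\Big(0,\ \Big(1-\frac R{2\rho}\Big)^+y-\mathrm i\,m\chi(\rho)y\Big)\Big]. \tag{3.9}$$
On $P$ we have $\beta=0$ for $\rho\le r$, $\beta\ge\frac14$ for $\rho\ge4r$, and $W=0$ for $\rho\le R/2$. The velocity $-W$ has components
$$\dot s=-\frac{\beta(s-c)}{m^4},\qquad\dot\rho=-\frac{\beta\rho/r^2+(\rho-R/2)^+}{m^4}\in[-\omega,0],\qquad\frac{d}{dt}\arg y=\frac{\chi(\rho)}{m^3}. \tag{3.10}$$

Let $b(\rho)$ equal $1$ on $[6r,8r]$, vanish outside $[5r,9r]$, and interpolate linearly in between. Put
$$\gamma(y)=\delta b(\rho)(y/\rho)^{m/L},\qquad\psi(y,\zeta)=\kappa\,(\delta b(\rho)-|\zeta|)^+\,y/\rho,$$
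both being zero at $y=0$.

Set $R_0=\omega_0=1$. Layers $1,\dots,k$ are called *compatible* if, for each $l\le k$,
$$20r_l\le R_{l-1},\quad\omega_l\le\omega_{l-1}/2,\quad\kappa_l\le1,\quad\delta_l\le r_l,\quad M_l<r_l^3m_l^4/4, \tag{3.11}$$
$$e^{2\vartheta_l}\le1+\theta_{M_l}. \tag{3.12}$$
Let $U^t$, $t\ge0$, be the flow of $-\sum_{l\le k}W_l$. By (3.10) it preserves $P$. Define
$$\iota(s,y)=\Big(s,y,\sum_{l\le k}\gamma_l(y)\Big),\qquad\pi(s,y,\zeta)=\Big(s,y+\sum_{l\le k}\psi_l(y,\zeta)\Big),\qquad S_k=\iota U^1\pi.$$
In particular, $S_0(s,y,\zeta)=(s,y,0)$.

The zones $Z_l=\{5r_l\le\rho\le9r_l\}$ are disjoint. Since $\kappa_l\delta_l\le r_l$, the mapping $\pi$ keeps points of $Z_l$ in $Z_l$. So $S_k$ maps $C$ into $C$ and preserves each cylinder $\{\rho\le R_l\}$, $l\le k$. Also $\pi\iota=I$, whence
$$S_k^j=\iota U^j\pi,\quad\forall j\ge1. \tag{3.13}$$

**Lemma 3.5.** *If $\{\theta_n\}$ is nonincreasing and the layers are compatible, then $S_k$ satisfies (1.1).*

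*Proof.* The first term in the bracket of (3.9) is the gradient of $\frac12((q-3)^+)^2$, whose Hessian is at least $\beta I$ almost everywhere. The derivative of $(1-R/(2\rho))^+y$ is positive semidefinite, and is at least $\frac12I$ for $\rho>R$. The symmetric part of the derivative of $\mathrm im\chi(\rho)y$ vanishes for $\rho<R$, and has norm $\frac12m\rho|\chi'|\le\frac12$ almost everywhere else.

Hence each $W_l$ is monotone, and is locally strongly monotone with constant $1/(4m_l^4)$ on $\{\rho>4r_l\}$. So $U^t$ is nonexpansive. Moreover, a time interval of length $M_l$ spent in $B_l=\{4r_l<\rho<10r_l\}$ contributes a factor of at most
$$e^{-M_l/(2m_l^4)}\le e^{-2\vartheta_l}$$
to $(\operatorname{lip}U^t)^2$. The sets $B_l$ are disjoint.

The Lipschitz constant of $\gamma$ is at most $\delta/r+\delta m/(5r)\le\kappa/r$. That of $\psi$ is at most $2\kappa\delta/r$ in $y$ and at most $\kappa$ in $\zeta$. By (3.11),
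$$(1+2\kappa\delta/r)^2+\kappa^2\le1+9\kappa^2/r\le1+\vartheta.$$
Therefore $(\operatorname{lip}\iota)^2$ and $(\operatorname{lip}\pi)^2$ are at most $e^{\vartheta_l}$ in $Z_l$, and at most $1$ outside the zones.

By (3.13), our bound for $(\operatorname{lip}S_k^j(x))^2$ has at most two factors exceeding $1$. Each is some $e^{\vartheta_l}$, and occurs only if the arc $\{U^t\pi x:0\le t\le j\}$ begins or ends in $Z_l$.

If $j<M_l$, such a factor is at most $\sqrt{1+\theta_j}$ by (3.12).

Suppose $j\ge M_l$. In $B_l$ the earlier layers vanish, so the radial speed is at most $2\omega_l$. Since $2\omega_lM_l<r_l$, the arc spends a time interval of length $M_l$ in $B_l$. The resulting factor $e^{-2\vartheta_l}$ cancels all the expanding factors belonging to layer $l$.

Thus $(\operatorname{lip}S_k^j)^2\le1+\theta_j$ everywhere on the convex set $C$. □

**Theorem 3.6.** *Let $\theta_n\downarrow0$ with $\sup_n n\theta_n^3=\infty$, and let $\{a_n\}\subset[\varepsilon,1-\varepsilon]$. On the compact convex set $C\subset\mathbf R^5$ there are a mapping $T:C\to C$ satisfying (1.1) and a point $x_1$ such that the sequence (1.2) does not converge, although $\operatorname{dist}(x_n,\operatorname{Fix}(T))\to0$.*

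*Proof.* Put $x_1=(0,\frac12,0)$, $n_0=1$ and $n_l=m_l^3$. We choose compatible layers inductively, with $c_l=(-1)^l$. We require that the sequence $x_n=(s_n,y_n,\zeta_n)$ generated by (1.2) for $S_k$ satisfy, with $\rho_n=|y_n|$,
$$(-1)^ls_{Lm_l^2}>\tfrac12\quad(1\le l\le k),\qquad0<\rho_{n_l}<R_l\quad(0\le l\le k). \tag{3.14}$$
This holds for $k=0$.

Suppose that $k-1$ layers have been chosen. We omit the index $k$ from the new parameters. Let $r=\rho_{n_{k-1}}/20$, computed for $S_{k-1}$, and put
$$K=\frac2{r^2}+L,\qquad\tau=\sqrt{r/K},\qquad\nu=\varepsilon^2\Big(1-\cos\frac{\varepsilon\tau}{4L}\Big),\qquad\Lambda=\frac{KL}{\varepsilon\nu}.$$
Only $m$ remains free, and all asymptotic notation below refers to $m\to\infty$.

We have $\vartheta=O(1/m)$ and $M\le K'm^3$ for some constant $K'$. So (3.11) holds for large $m$. Given a large $n$, let $m$ be the largest multiple of $L$ with $K'm^3\le n$. Then $m\theta_M\ge m\theta_n\ge c'n^{1/3}\theta_n$ for some constant $c'>0$. By hypothesis, (3.12) therefore holds for arbitrarily large $m$. We use only such $m$.

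As $m\to\infty$, the new $W$, $\gamma$ and $\psi$ tend uniformly to zero, so $S_k\to S_{k-1}$ uniformly. For large $m$, the finitely many earlier inequalities (3.14) persist, $\rho_{n_{k-1}}>10r$, and
$$\|S_k-S_{k-1}\|_\infty\le2^{-k}.$$

From time $n_{k-1}$ on, the sequence lies in $\{\rho\le R_{k-1}\}$. There the earlier layers contribute only an inward radial velocity, which vanishes for $\rho\le10r$. For $n_{k-1}\le n\le m^3$ write
$$S_k^nx_n=(s_n',y_n',\zeta_n'),\qquad\rho_n'=|y_n'|,\qquad g_n=\kappa(\delta b(\rho_n)-|\zeta_n|)^+\le\Lambda/m^2.$$
Then $\zeta_n'=\gamma(y_n')$, and (3.10) gives
$$\min\{\rho_n+g_n,10r\}-n\omega\le\rho_n'\le\rho_n+g_n. \tag{3.15}$$
The angle from $y_n$ to $y_n'$ lies in $[0,n/m^3]\subset[0,1]$. Hence $y_n\ne0$ throughout this range, and
$$(1-a_n)\rho_n+a_n\rho_n'\cos(n/m^3)\le\rho_{n+1}\le(1-a_n)\rho_n+a_n\rho_n'. \tag{3.16}$$
For $n\le Lm^2$ we have $1-\cos(n/m^3)\le Ln/m^4$. For such $n$ it follows that
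$$\min\{\rho_n,10r\}-Kn/m^4\le\rho_{n+1}\le\rho_n+\Lambda/m^2, \tag{3.17}$$
$$\rho_{n+1}\ge\rho_n+\varepsilon g_n-KL/m^2\quad\text{if }\rho_n\le7r. \tag{3.18}$$

**Claim 1.** For large $m$, $\rho_n\ge\frac{13}2r$ whenever $n_{k-1}\le n\le Lm^2$.

Summing (3.17) gives $\rho_n\ge10r-K\tau^2=9r$ for $n\le\tau m^2$. If $\rho_n>7r$, then (3.17) gives $\rho_{n+1}\ge\frac{13}2r$. It thus suffices to prove $\rho_{n+1}\ge\rho_n$ when
$$\tau m^2<n<Lm^2\quad\text{and}\quad\tfrac{13}2r\le\rho_n\le7r.$$

Let $j\in\{n-2,n-1\}$. By (3.17) and (3.15), both $\rho_j$ and $\rho_j'$ equal $\rho_n+O(m^{-2})$. The corresponding arcs of the flow therefore lie where $b=\chi=1$. Thus $|\zeta_j'|=\delta$ and $\arg y_j'=\arg y_j+j/m^3$. Also
$$y_{n-1}/y_{n-2}=1+\mathrm i\,a_{n-2}n/m^3+O(m^{-2}).$$
Since $\gamma$ multiplies arguments by $m/L$, the angle between $\zeta_{n-2}'$ and $\zeta_{n-1}'$ is
$$\Theta=\frac{a_{n-2}\,n}{Lm^2}+O(1/m)\in\Big[\frac{\varepsilon\tau}{2L},1\Big].$$

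Now $\zeta_n$ is a convex combination of $\zeta_{n-2}$, $\zeta_{n-2}'$ and $\zeta_{n-1}'$, and the last two weights are at least $\varepsilon^2$. Since $|\zeta'_j|\le\delta$ for all $j\ge n_{k-1}$,
$$|\zeta_{n-2}|\le\delta+(1-\varepsilon)^{n-2-n_{k-1}}=(1+o(1))\delta.$$
Consequently
$$|\zeta_n|\le\delta\big[1+o(1)-2\varepsilon^2(1-\cos(\Theta/2))\big]\le(1-\nu)\delta.$$
So $g_n\ge\nu\Lambda/m^2$. By (3.18) and the choice of $\Lambda$, $\rho_{n+1}\ge\rho_n$.

**Claim 2.** For large $m$, $|s_{Lm^2}-c|<\frac12$.

Let $n_{k-1}\le n<Lm^2$. By Claim 1 and (3.15), the $n$th arc lies in $\{4r\le\rho\le R_{k-1}\}$. Hence (3.10) gives $|s_n'-c|\le e^{-n/(4m^4)}|s_n-c|$, and so
$$|s_{n+1}-c|\le\Big(1-\frac{\varepsilon n}{8m^4}\Big)|s_n-c|.$$
Multiplying these inequalities yields $|s_{Lm^2}-c|\le2\exp(-\varepsilon L^2/16+o(1))<\frac12$.

**Claim 3.** For large $m$, $0<\rho_{m^3}<R$.

Positivity was shown above. Put $u_n=(\rho_n-R/2)^+$. If $g_n>0$, then $u_n\ge r$. Hence (3.10) gives
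$$(\rho_n'-R/2)^+\le e^{-n/m^4}\Big(1+\frac\Lambda{rm^2}\Big)u_n.$$
For $m^3/2\le n<m^3$, the right side is at most $(1-\frac1{4m})u_n$. By (3.16), $u_{n+1}\le(1-\frac\varepsilon{4m})u_n$ for these $n$. Therefore
$$u_{m^3}\le e^{-\varepsilon m^2/9}<re^{-m}/2=R/2.$$

Claims 2 and 3 complete the induction. Let $T$ be the uniform limit of the $S_k$. By Lemma 3.5, $T$ satisfies (1.1), and its sequence (1.2) is the termwise limit of the sequences for the $S_k$. Thus
$$(-1)^ls_{Lm_l^2}\ge\tfrac12,\quad\forall l\ge1,$$
where $m_l\to\infty$. So $\{x_n\}$ does not converge.

Finally, the cylinders $\{\rho\le R_l\}$ are invariant, and $|\gamma_j(y)|\le|y|$ for all $j$. For $n\ge n_l$ this gives $\rho_n\le R_l$ and $|\zeta_{n+1}|\le(1-a_n)|\zeta_n|+a_nR_l$. Hence $y_n\to0$ and $\zeta_n\to0$. Every point $(s,0,0)$ is fixed by $T$, so $\operatorname{dist}(x_n,\operatorname{Fix}(T))\to0$. □

**Corollary 3.7.** *Let $\theta_n\downarrow0$ with $\sup_n n\theta_n^3=\infty$. For any parameters satisfying (C3), Algorithm 1.1 with $N=1$ and $T_1=I$ can diverge on a compact convex subset of $\mathbf R^5$, although (C1), (C2) and $T^nw_n-T^{n+1}w_n\to0$ hold.*

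*Proof.* Here $w_n=x_n$. Apply Theorem 3.6 to the weights (3.2), and note that
$$\|T^nx_n-T^{n+1}x_n\|\le2\sqrt{1+\theta_1}\operatorname{dist}(x_n,\operatorname{Fix}(T)).\qquad\square$$

## 4. Examples

**Example 4.1.** In $H=C=\mathbf R$ take $w=0$, $v=1$ and $\theta=3$. Then $Q=(-\infty,-1]\cup[\frac13,\infty)$ and $u=t=\frac13$. At $x=-1$,
$$D(x,u)=\tfrac89>\tfrac12=D(x,w).$$
So the projection moves away from a point of $Q$, which is impossible for a convex set. Equality holds in (3.1), so the factor $1+t\theta$ cannot be reduced in general.

**Example 4.2.** Let $\theta_n=n^{-s}$ with $s>0$. By Corollary 3.4, Algorithm 1.1 has the convergence property of Theorem 3.2 exactly when $s>1$. For $s<\frac13$, Theorem 3.6 gives a divergent Schu iteration in $\mathbf R^5$, for instance with $a_n\equiv\frac12$.

**Example 4.3.** If $T$ is linear and satisfies (1.1), every term of (1.2) is a convex combination of the points $T^jx_1$. The sequence is then bounded. Thus the growth in Theorem 3.3 comes from the interaction of the two mappings.

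## 5. Conclusions

Under (C1), the nonconvex projection in Algorithm 1.1 is well defined, but it is only a further Mann step. Among nonincreasing null sequences of constants, it tolerates exactly the summable ones. Schu's iteration for a single asymptotically nonexpansive mapping also needs a decay condition, even on compact convex subsets of $\mathbf R^5$.

Two questions are not settled here. We do not know the exact decay condition for (1.2), since Theorem 3.6 does not cover nonsummable constants with $\theta_n=O(n^{-1/3})$. We also do not know whether summability suffices for [1, Algorithm 3.1] with a nonzero operator, where $Q_n$ is intersected with a second cut.

## References

1. L. C. Ceng, Y. C. Liou, T. C. Yin, On Mann-type accelerated projection methods for pseudomonotone variational inequalities and common fixed points in Banach spaces, *AIMS Math.*, **8** (2023), 21138–21160.
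2. H. Fukhar-ud-din, W. Takahashi, On the strong convergence of modified Ishikawa iterates with errors for asymptotically nonexpansive mappings, *RIMS Kôkyûroku*, **1452** (2005), 45 ff.
3. A. Genel, J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.*, **22** (1975), 81–86.
4. K. Goebel, W. A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, *Proc. Amer. Math. Soc.*, **35** (1972), 171–174.
5. J. Guan, Y. Tang, P. Ma, Y. Xu, Y. Su, Non-convex hybrid algorithm for a family of countable quasi-Lipschitz mappings and application, *Fixed Point Theory Appl.*, **2015** (2015), 214.
6. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35–61.
7. T. H. Kim, H. K. Xu, Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups, *Nonlinear Anal.*, **64** (2006), 1140–1152.
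8. U. Kohlenbach, L. Leuştean, Asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces, *J. Eur. Math. Soc.*, **12** (2010), 71–92.
9. J. Schu, Iterative construction of fixed points of asymptotically nonexpansive mappings, *J. Math. Anal. Appl.*, **158** (1991), 407–413.
10. J. Schu, Weak and strong convergence to fixed points of asymptotically nonexpansive mappings, *Bull. Austral. Math. Soc.*, **43** (1991), 153–159.
11. K. K. Tan, H. K. Xu, Fixed point iteration processes for asymptotically nonexpansive mappings, *Proc. Amer. Math. Soc.*, **122** (1994), 733–739.
12. H. K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.*, **16** (1991), 1127–1138.
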